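\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\title{Resampling and reweighting with momentum is faithful\\ for every analytic finite sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a non-convex loss is an average of several terms, stochastic gradient descent need not select its global minimum, because the sampling noise differs from one valley to another. An and Ying proposed to correct this by resampling the terms in proportion to their gradient norms and reweighting them by the reciprocals. This correction alone can fail. Known guarantees of global convergence rely on randomness in all directions, which sampling from a finite sum often cannot provide.

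We show that the correction succeeds once it drives a momentum variable with a speed limit. The resulting method starts from rest, evaluates one gradient per iteration, and moves only along combinations of sampled gradients. For every confining finite sum of real-analytic Lipschitz terms, and from almost every starting point, its annealed version finds the global minimum almost surely. There is no assumption on the noise, no genericity assumption, and no relation between the number of terms and the dimension. The critical cooling constant is exactly Hajek's critical depth, so it depends neither on the sharpness of the valleys nor on how the loss is split into terms. The dynamics need not be ergodic on the full space. We identify its equilibrium as a Gibbs measure on a quotient determined by the terms.
\end{abstract}

\section{Introduction}

We study the search for a global minimizer of a non-convex finite sum
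\begin{equation}\label{eq:L}
 L(\theta)=\frac1n\sum_{i=1}^n l_i(\theta),\qquad \theta\in\R^d .
\end{equation}
Simulated annealing does this by adding noise in every direction and lowering the temperature slowly. The admissible rate of cooling is governed by one number, the depth $H$ of the deepest valley that contains no global minimizer \cite{Hajek,HKS}.

Stochastic gradient descent (SGD) has noise of its own, and one would like that noise to do the same job. An and Ying \cite{AY} observed that it does not when the terms have very different slopes: the iterates leave a sharp global minimum for a flat local one. They asked for a \emph{faithful} method, one that selects the global minimum whether it is sharp or flat. Their resampling-reweighting (RR) scheme draws term $i$ with probability proportional to $\|\nabla l_i\|$ and weights it in proportion to $1/\|\nabla l_i\|$. They supported it with a one-dimensional model, local stability and convergence estimates, and experiments. Whether resampling and reweighting can be faithful in general was left open.

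Unequal variances are only one obstacle. The covariance of the sampling noise has rank at most $n-1$, so it is singular for every overparametrized model. Moreover, the terms often share a symmetry, such as rotation of a molecule or of the directions orthogonal to the data. A symmetry produces a conservation law, which destroys ergodicity. Arguments based on non-degenerate noise, on H\"ormander's condition, or on a generic choice of the terms exclude these problems. We prove a theorem that includes them.

\subsection{Main contributions}
\begin{enumerate}
\item We combine the RR estimator with momentum and a speed limit. The Gibbs measure is then exactly invariant at every step size. The only random inputs are the choice of a term and scalar step lengths. No random direction is ever drawn, and no loss value is evaluated.
\item We prove that the annealed method finds the global minimum of \emph{every} confining finite sum of analytic Lipschitz terms, for all $n\ge1$ and $d\ge1$ (Theorem~\ref{thm:main}). It succeeds almost surely if the cooling constant exceeds $H$, and it fails with positive probability if the constant is below $H$.
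\item We identify the limit law of the losses at a constant step size, including in the non-ergodic cases (Theorem~\ref{thm:eq}).
\item We show that no resampling or reweighting of small descent steps can be faithful without momentum (Lemma~\ref{lem:trap}), and that analyticity cannot be weakened to smoothness (Remark~\ref{rem:needed}).
\end{enumerate}

\subsection{Related work}

Sampling by gradient norms was introduced to reduce variance \cite{ZZ,KF}. Its use for minimum selection is due to \cite{AY}. Global convergence of stochastic gradient methods is classical when Gaussian noise is injected \cite{GM,RRT}. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM1,AIMM2} describe the long-run law and hitting times of SGD itself. Their description of the long-run law assumes a positive definite noise covariance, and the selected minimum need not be global. Sommer et al.\ \cite{Sommer} find that microcanonical dynamics driven by minibatch noise is biased when that noise is anisotropic.

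The closest work in its aim is the Poisson SGD of Yoshida, Nakakita and Imaizumi \cite{YNI}, a momentum method on a torus with random step lengths and degenerate update directions. They compare it with a bouncy particle sampler. Their bound contains an approximation error that grows with the number of iterations, and convergence follows under an additional, unverified hypothesis on the mixing rate of that sampler. To our knowledge, Theorem~\ref{thm:main} is the first global convergence theorem for general analytic finite sums for a method that moves only along sampled gradients.

The exact invariance of our scheme follows the principle behind piecewise deterministic samplers \cite{PdW,BVD,BFR,MDS}: velocity jumps whose net flux is linear in the gradient balance free flight, and linearity permits subsampling. Pakman et al.\ \cite{Pakman} observed empirically that minibatch noise can replace the random refreshment of the velocity. The multidimensional annealing theorems in \cite{Mon,DGM} use refreshment. The zig-zag process is ergodic without it \cite{BRZ}, but it flips each of the $d$ coordinates at random and does not move along the data gradients.

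Our geometric argument uses the symmetric product and geodesic invariance from the control of mechanical systems \cite{LM,Lewis}. The link between equidistant partitions and spaces of functions closed under $\langle\nabla f,\nabla h\rangle$ appears, for polynomial algebras, in the work of Mendes and Radeschi \cite{MR}. We also use commutators as in \cite{Hor}, the Dirichlet form of \cite{Fill}, and a rank argument in the style of \cite{Krener}.

\section{Main idea from a motivating example}\label{sec:idea}

\subsection{An illustrative example}

We modify the two-valley model of \cite{AY}. Let
\[
 V(\theta)=\begin{cases}|\theta+1|-1,&\theta\le0,\\ |K\theta-2|-2,&\theta>0,\end{cases}
 \qquad l_1=l_2=3V,\quad l_3=-3V .
\]
Then $L=V$, with a local minimum at $-1$ and the global minimum at $2/K$. The three gradient norms agree, so the RR scheme is plain SGD. With step size $\eta$, it is a walk that steps downhill with probability $2/3$. Its steps have length $3\eta$ on the left and $3K\eta$ on the right. By the gambler's ruin formula, the mean times to reach the ridge from near the two minima are
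\[
 2^{(1+o(1))/(3\eta)}\qquad\text{and}\qquad 2^{(2+o(1))/(3K^2\eta)} .
\]
For $K^2>2$, the wrong valley holds the iterates exponentially longer.

No other choice of probabilities and weights can work for all losses.

\begin{lemma}\label{lem:trap}
Let the $l_i$ be $C^1$, and suppose that $\langle\theta-x,\nabla l_i(\theta)\rangle>0$ for all $i$ whenever $\|\theta-x\|=\rho$. There is $\eps>0$ such that no recursion $\theta_{k+1}=\theta_k-w_k\nabla l_{i_k}(\theta_k)$ with $w_k\ge0$ and $\|\theta_{k+1}-\theta_k\|\le\eps$ can leave the ball $\|\theta-x\|\le\rho$.
\end{lemma}

The proof is in Appendix~\ref{app:trap}. The hypothesis holds around a non-degenerate local minimum whenever the terms are sufficiently $C^1$-close to $L$.

\subsection{Momentum with a speed limit}\label{sec:chord}

Let a velocity $s$ be uniformly distributed on $[-r,r]$, where $r\le1$. Subtract from it a uniform variable $w\in[0,2]$, unless the result leaves the interval. The relative density at $s$ loses $(r+s)/2$ and gains $(r-s)/2$, so it becomes
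\begin{equation}\label{eq:chord}
 1-s .
\end{equation}
Now apply such a kick in the direction $-\nabla l_i/\|\nabla l_i\|$, with probability proportional to $\|\nabla l_i\|$. These are the weights and probabilities of \cite{AY}. The two norms cancel, and the density of the velocity $v$ changes by a multiple of $\langle v,\nabla l_i\rangle$. This is linear in $l_i$. After averaging over $i$ only $\nabla L$ remains, and the variance of the gradients never appears.

Invariance of the Gibbs measure does not yet imply that the method finds anything. If every term is invariant under the rotations $e^{tA}$, with $A$ skew-symmetric, then kicks and free flights both conserve $\langle v,A\theta\rangle$. A run started from rest stays in a Lebesgue null set of states. We will show that this null set still represents every value of $(l_1,\dots,l_n)$, and that the run explores it at the speed of simulated annealing.

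\section{Analysis of the general case}\label{sec:general}

From now on we assume the following.
\begin{itemize}
\item[(A)] Each $l_i:\R^d\to\R$ is real-analytic and satisfies $\|\nabla l_i\|\le K_i$ for some $K_i>0$. Moreover, $L(\theta)/\log\|\theta\|\to\infty$ as $\|\theta\|\to\infty$.
\end{itemize}
Put $\bar K=\frac1n\sum_iK_i$, and normalize $\min L=0$. Let $L^\sharp(x)$ be the infimum, over continuous paths from $x$ to a global minimizer, of the maximum of $L$ on the path. Hajek's critical depth is
\[
 H=\sup_{x\in\R^d}\big(L^\sharp(x)-L(x)\big)\in[0,\infty].
\]

\subsection{The general scheme and the main results}

The state is a pair $(\theta,v)$ with $\|v\|\le1$. One iteration with step size $\eta$ consists of three steps.
\begin{enumerate}
\item \emph{Resample.} Draw $i$ with probability $K_i/(n\bar K)$. Compute $\nabla l_i(\theta)$, and keep it with probability $\|\nabla l_i(\theta)\|/(2K_i)$.
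\item \emph{Reweight and kick.} If it was kept, draw $w$ uniformly from $[0,2]$. Replace $v$ by $v-w\nabla l_i(\theta)/\|\nabla l_i(\theta)\|$, provided that this vector has norm at most $1$.
\item \emph{Fly.} Draw an exponential variable $\tau$ with mean $1$, and replace $\theta$ by $\theta+\eta\tau v$.
\end{enumerate}
Term $i$ is drawn and kept with probability $p_i=\|\nabla l_i\|/(2n\bar K)$, and $\sum_ip_i\le1/2$. The proposed change of velocity has mean $-\nabla L/(2\bar K)$. We define the inverse temperature by
\[
 \beta=\frac1{2\eta\bar K}.
\]

A run starts at $(\theta_0,0)$ with a warm-up of $2d$ passes through the data. Each pass performs, for $i=1,\dots,n$, the ordinary momentum step
\begin{equation}\label{eq:warm}
 v\leftarrow v-\frac{w}{4dnK_i}\nabla l_i(\theta),\qquad \theta\leftarrow\theta+\eta\tau v,
\end{equation}
with fresh $w$ and $\tau$ as above. The speed stays at most $1$.

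To anneal, we use step decay. Fix a cooling constant $\gamma>0$ and a sequence
\begin{equation}\label{eq:sched}
 1\le\beta_1<\beta_2<\cdots,\qquad \beta_{j+1}/\beta_j\to\infty,
\end{equation}
for example $\beta_j=j!$. Stage $j$ uses the step size $1/(2\beta_j\bar K)$. After each of its iterations, the stage ends with probability $e^{-\gamma\beta_j}$, independently of everything else. Its mean length is therefore $e^{\gamma\beta_j}$. Let $\Theta_j$ be the position at the end of stage $j$.

\begin{theorem}[Faithfulness]\label{thm:main}
Assume (A). There is an open set $U\subset\R^d$, with complement of measure zero, such that the following holds for every $\theta_0\in U$ and every schedule \eqref{eq:sched}.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>H$, then $L(\Theta_j)\to\min L$ almost surely. For each $\ell>0$, the fraction of the iterations of stage $j$ with $L\ge\min L+\ell$ also tends to zero almost surely.
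\item If $\gamma<H$, then $\liminf_kL(\theta_k)>\min L$ with positive probability.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:reduced} we construct from the terms a Riemannian manifold $\M$ and a map $q:U\to\M$ through which every $l_i$ factors.

\begin{theorem}[Equilibrium]\label{thm:eq}
Assume (A), let $\theta_0\in U$, and use any constant step size $\eta>0$. For every Borel set $E\subset\M$,
\[
 \lim_{k\to\infty}\P\big(q(\theta_k)\in E\big)=\frac{\int_Ee^{-\beta L}\,d\vol}{\int_\M e^{-\beta L}\,d\vol}.
\]
In particular, for each $\ell>0$, $\lim_k\P(L(\theta_k)\ge\min L+\ell)=e^{-\beta(\ell+o(1))}$ as $\eta\to0$.
\end{theorem}

Theorem~\ref{thm:eq} holds even when $H=\infty$.

\begin{remark}\label{rem:needed}
Some starting points must be excluded, since a common critical point of the terms is never left. Analyticity is needed as well. Take $d\ge2$, $n=1$ and $L=\sqrt{1+\|\theta\|^2}-b(\theta)$. Here $b$ is a smooth bump supported in a small ball away from the origin, and tall enough that all global minimizers lie in that ball. If the line $\R\theta_0$ misses the ball, every method that moves in the span of its observed gradients stays on this line.
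\end{remark}

\subsection{The reduced space}\label{sec:reduced}

Write $\Gamma(f,h)=\langle\nabla f,\nabla h\rangle$. Let $\F$ be the smallest linear space of functions that contains $l_1,\dots,l_n$ and is closed under $\Gamma$. Its elements are analytic. Define
\[
 D_x=\{\nabla h(x):h\in\F\},\qquad d_*=\max_x\dim D_x\ge1,\qquad U=\{x:\dim D_x=d_*\}.
\]
Write $x\sim y$ if $h(x)=h(y)$ for all $h\in\F$, and let $[x]$ be the class of $x$. Equivalent points have the same loss.

A \emph{frame} at $x\in U$ is a tuple $h_1,\dots,h_{d_*}\in\F$ whose Gram determinant $\phi=\det(\Gamma(h_a,h_b))$ is nonzero at $x$. On a suitable neighborhood of $x$, the frame is a submersion with connected fibers. Every $f\in\F$ is constant on these fibers, because $\nabla f$ lies in the span of the $\nabla h_a$. Hence, in this neighborhood, the classes are exactly the fibers. Their normal spaces are the spaces $D_y$.

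\begin{lemma}\label{lem:geom}
\begin{enumerate}[label=(\alph*)]
\item The set $U$ is open and is a union of classes. Its complement has measure zero.
\item If $x\sim y$ and $h\in\F$, then $x+t\nabla h(x)\sim y+t\nabla h(y)$ for all $t\in\R$.
\item If $x\in U$ and $v\in D_x$, then $x+tv\in U$ for all $t$ outside a discrete set. Whenever $x+tv\in U$, we have $v\in D_{x+tv}$.
\item For $x\in U$ and $y\in\R^d$, there is $u\in D_x$ with $x+u\sim y$ and $\|u\|=\mathrm{dist}(y,[x])$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $U$ is the union of the sets $\{\phi\ne0\}$ over all $d_*$-tuples in $\F$. Each $\phi$ is analytic and constant on classes, and at least one is not identically zero.

(b) We claim that $\nabla^jf[\nabla h_1,\dots,\nabla h_j]\in\F$ for all $f,h_1,\dots,h_j\in\F$. For $j=1$ this is the definition of $\F$. Since $\nabla^2h\,\nabla h=\frac12\nabla\Gamma(h,h)$,
\[
 \nabla^{j+1}f[\nabla h,\dots,\nabla h]
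 =\Gamma\big(h,\nabla^jf[\nabla h,\dots,\nabla h]\big)
 -\frac j2\,\nabla^jf[\nabla\Gamma(h,h),\nabla h,\dots,\nabla h].
\]
The claim follows by induction and polarization. Thus the analytic functions $t\mapsto f(x+t\nabla h(x))$ and $t\mapsto f(y+t\nabla h(y))$ have the same Taylor series at $0$. They agree on $\R$.

(c) Take a frame at $x$. The function $t\mapsto\phi(x+tv)$ is analytic and nonzero at $0$, which proves the first assertion. Near $x$ we have $\nabla\Gamma(h_a,h_b)=\sum_eG_{ab}^e\nabla h_e$ with smooth coefficients. Solve
\[
 \dot y=\sum_au_a\nabla h_a(y),\qquad \dot u_e=-\frac12\sum_{a,b}G_{ab}^e(y)\,u_au_b,
\]
with $y(0)=x$ and $\dot y(0)=v$. Then
\[
 \ddot y=\sum_e\dot u_e\nabla h_e+\frac12\sum_{a,b}u_au_b\nabla\Gamma(h_a,h_b)=0 .
\]
So $v\in D_{x+tv}$ for small $t$. For any $f_1,\dots,f_{d_*}\in\F$, the exterior product of $v$ with the gradients $\nabla f_a(x+tv)$ therefore vanishes for small $t$. By analyticity it vanishes for all $t$. If $x+tv\in U$, choose the $f_a$ to be a frame there.

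(d) Let $x'$ be a point of the closed set $[x]$ nearest to $y$. Then $y-x'$ is normal to $[x]$ at $x'$, so $y-x'=\nabla h(x')$ for some $h\in\F$. Put $u=\nabla h(x)$. By (b), $x+u\sim y$. Also $\|u\|^2=\Gamma(h,h)(x)=\Gamma(h,h)(x')=\|y-x'\|^2$.
\end{proof}

Part (d) explains why degeneracy does no harm: for every $x\in U$, the affine space $x+D_x$ contains a global minimizer.

Let $\M=U/{\sim}$, with quotient map $q$. We identify a function on $\M$ with its pullback to $U$, extended by zero to $\R^d$. Let $N=\{(\theta,v):\theta\in U,\ v\in D_\theta\}$, and let $F_t(\theta,v)=(\theta+tv,v)$ be the free flight.

\begin{lemma}\label{lem:red}
\begin{enumerate}[label=(\alph*)]
\item The space $\M$ is a Riemannian manifold of dimension $d_*$. The map $q$ is a proper submersion, and $dq$ vanishes on $D_x^\perp$ and is an isometry on $D_x$.
\item For $x\in U$, $0<\rho\le\infty$ and Borel $\psi\ge0$ on $\M$,
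\begin{equation}\label{eq:vol}
 \int_{q(B(x,\rho)\cap U)}\psi\,d\vol\le\int_{u\in D_x,\ \|u\|<\rho}\psi(x+u)\,du .
\end{equation}
\item Under the projection $(\theta,v)\mapsto(q(\theta),dq\,v)$ from $N$ onto $T\M$, the kicks $v\mapsto v+\nabla h(\theta)$, $h\in\F$, and the flights $F_t$ descend to $T\M$. Each flight is defined outside a null set. These maps preserve the Liouville measure $dm=d\vol\,dv$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:warm}
For $\theta_0\in U$, the state after the warm-up lies in $N$ almost surely, and its projection has a density with respect to $m$.
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:red} and~\ref{app:warm}. By Lemma~\ref{lem:geom}(c), the run stays in $N$ almost surely. Its projection is a Markov chain on the unit ball bundle $\Omega\subset T\M$. We work with this chain, restrict $m$ to $\Omega$, and continue to write states as $(\theta,v)$.

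Put $\mu_\beta=e^{-\beta L}m$. By (A) and \eqref{eq:vol}, this measure is finite for all $\beta>0$. Consequently, for every level $\ell$,
\begin{equation}\label{eq:tail}
 m(L\le\ell)<\infty,\qquad \mu_\beta(L\ge\ell)\le C_\ell\,e^{-\beta\ell}\quad\text{for }\beta\ge1 .
\end{equation}
Fix a frame $h_1,\dots,h_{d_*}$ at some $x_0\in U$, with Gram determinant $\phi\ge0$. For every level $c$, there are $C,\alpha_0>0$ such that
\begin{equation}\label{eq:sub}
 m(L\le c,\ \phi\le\delta)\le C\delta^{\alpha_0}\qquad(0<\delta\le1).
\end{equation}
Indeed, \eqref{eq:vol} reduces this to the same bound for the nonzero analytic function $\phi$ on a compact subset of $x_0+D_{x_0}$. Near each point, either $\phi$ or one of its higher directional derivatives is bounded away from zero. The bound then follows from Fubini's theorem and the sublevel set lemma \cite{CCW}: if $|f^{(j)}|\ge1$ on an interval, then $\{|f|\le\delta\}$ has length at most $C_j\delta^{1/j}$.

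Finally, let $X=v\cdot\nabla_\theta$ and $Y_h=\nabla h(\theta)\cdot\nabla_v$. For $h\in\F$, these vector fields are tangent to $N$ and descend to $T\M$. Direct calculation gives
\begin{equation}\label{eq:bracket}
 [Y_h,X]=\nabla h\cdot\nabla_\theta-(\nabla^2h\,v)\cdot\nabla_v,\qquad [Y_f,[Y_h,X]]=-Y_{\Gamma(f,h)} .
\end{equation}
Hence every $Y_h$ with $h\in\F$ belongs to the Lie algebra generated by $X,Y_{l_1},\dots,Y_{l_n}$.

\subsection{Equilibrium analysis}

Fix $\eta$ and write $\mu=\mu_\beta$. Let $Q$ be the kernel of steps 1 and 2, and let
\[
 Rf=\int_0^\infty e^{-t}\,f\circ F_{\eta t}\,dt
\]
be that of step 3. One iteration has kernel $P=QR$.

Where $\nabla l_i\ne0$, the velocity ball is a union of chords parallel to $\nabla l_i$. On each chord, the coordinate $s=\langle v,\nabla l_i\rangle/\|\nabla l_i\|$ ranges over an interval $[-r_i,r_i]$. Let $M_ig$ be the average of $g$ on the chord. Terms involving $r_i$ are set to zero where $\nabla l_i=0$.

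Call a bounded Borel function $g$ on $\Omega$ \emph{regular} if there is a bounded Borel function $Xg$ with $g\circ F_t-g=\int_0^t(Xg)\circ F_s\,ds$ wherever $F_t$ is defined. We use the two energies
\begin{align*}
 \D(f)&=\|f\|_{L^2(\mu)}^2-\|Pf\|_{L^2(\mu)}^2,\\
 \En_c(g)&=\int_{L<c}\Big[(Xg)^2+\sum_i\|\nabla l_i\|\,r_i\,(g-M_ig)^2\Big]dm .
\end{align*}
The second does not depend on $\beta$.

\begin{lemma}\label{lem:inv}
The measure $\mu$ is invariant for $P$. For bounded Borel $f$, the function $g=Rf$ is regular, and
\begin{equation}\label{eq:energy}
 \int_{L<c}(f-g)^2\,dm+\En_c(g)\le C(1+\beta^2)\,e^{\beta c}\,\D(f),
\end{equation}
where $C$ depends only on $n$ and $\bar K$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:chord} on each chord and sum with the weights $p_i$. This gives
\[
 \mu Q=\big(1-\beta\eta\langle v,\nabla L\rangle\big)\mu .
\]
Put $y(t)=e^{-\beta L(\theta-\eta tv)}$. Since flights preserve $m$, the density of $\mu QR$ at $(\theta,v)$ is $\int_0^\infty e^{-t}(y-y')\,dt=y(0)$. Thus $\mu P=\mu$.

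From the definition of $R$, the function $g$ is regular with $\eta Xg=g-f$. Along the curve $t\mapsto F_{\eta t}(\theta,v)$, we therefore have $e^{-t}(2fg-g^2)=-(e^{-t}g^2)'$. Integration gives $R(f^2)-g^2=R((f-g)^2)$. By invariance,
\[
 \D(f)=\int\big(P(f^2)-(Pf)^2\big)d\mu=\int(f-g)^2\,d\mu+\int\big(Q(g^2)-(Qg)^2\big)d\mu .
\]
The kernel $Q$ leaves the state unchanged with probability at least $1/2$. Writing the variance with two independent samples, we obtain
\[
 Q(g^2)-(Qg)^2\ge\sum_i\frac{p_i}4\int_{-r_i}^{s}\big(g(s')-g(s)\big)^2ds',
\]
where the $i$th integral is along the $i$th chord. The integral of the $i$th term over that chord equals $\frac12p_ir_i\int(g-M_ig)^2ds$. Now \eqref{eq:energy} follows from $\eta^{-1}=2\bar K\beta$ and the bound $m\le e^{\beta c}\mu$ on $\{L<c\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
We prove the limit for every initial law on $\Omega$ that has a density. By Lemma~\ref{lem:warm}, this is enough.

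Let $f$ be bounded. The sum $\sum_k\D(P^kf)$ telescopes and is finite. The form $\D$ is continuous and nonnegative, hence weakly lower semicontinuous on $L^2(\mu)$. So every weak limit point $g$ of $P^kf$ is bounded and satisfies $\D(g)=0$.

By \eqref{eq:energy}, $g\circ F_t=g$ almost everywhere for each $t$, and $Xg=Y_{l_i}g=0$ in the sense of distributions on the interior of $\Omega$. By \eqref{eq:bracket}, $Y_hg=0$ for all $h\in\F$. These fields span the velocity directions, so $g$ agrees almost everywhere with a function on $\M$.

Use invariance under $F_1,F_2,\dots$ and Fubini's theorem. They give a point $x\in U$ such that $g(x+u)=g(x)$ for almost every $u\in D_x$. By \eqref{eq:vol} with $\rho=\infty$, the function $g$ is almost everywhere constant. By invariance, the constant is $\mu(f)/\mu(\Omega)$. The uniformly bounded sequence $P^kf$ therefore converges to this constant against every integrable density.

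The last assertion follows from Laplace's method and \eqref{eq:tail}. Since $U$ is dense, the sets $\{L<\eps\}$ and $\{\ell<L<\ell+\eps\}$ have positive volume in $\M$.
\end{proof}

\subsection{Propagation of smallness}

The chain can be very slow near the complement of $U$, where the directions $D_x$ collapse. The next inequality accommodates this at the price of a H\"older exponent.

\begin{proposition}\label{prop:small}
Let $\ell_0,\ell>0$ and $c>\ell_0+H$. There are $C,\alpha>0$ such that every regular $g:\Omega\to[0,1]$ satisfies
\[
 \int_{L\le\ell_0}g\,dm\le C\Big(\En_c(g)+\int_{L<\ell}g\,dm\Big)^{\alpha}.
\]
\end{proposition}

\begin{proof}
Let $\eps$ be the quantity in parentheses. By \eqref{eq:tail}, we may assume $\eps\le1$. All constants below are independent of $g$.

\emph{Step 1: derivatives in the directions $D_\theta$.} A \emph{test function} is a smooth function $\xi$ on $\R^{2d}$, compactly supported in $\{\theta\in U,\ L<c,\ \|v\|<1\}$, whose restriction to $N$ descends to $T\M$. This class is preserved by $X$ and the $Y_{l_i}$. We measure test functions by their $C^j$ norms on $\R^{2d}$.

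Since flights preserve $m$,
\[
 \Big|\int g\,X\xi\,dm\Big|=\Big|\int(Xg)\,\xi\,dm\Big|\le C\eps^{1/2}\|\xi\|_{C^0}.
\]
On a chord parallel to $\nabla l_i$, the function $\xi$ vanishes near both ends. So $Y_{l_i}\xi$ has integral zero on the chord, and $|Y_{l_i}\xi|\le2r_i\|\nabla l_i\|\,\|\xi\|_{C^2}$. The Cauchy--Schwarz inequality gives
\[
 \Big|\int g\,Y_{l_i}\xi\,dm\Big|=\Big|\int(g-M_ig)\,Y_{l_i}\xi\,dm\Big|\le C\eps^{1/2}\|\xi\|_{C^2}.
\]
By \eqref{eq:bracket}, each $Y_{h_a}$ of the fixed frame is a finite linear combination of nonempty products of $X,Y_{l_1},\dots,Y_{l_n}$. Apply the two bounds to the leftmost factor of each product. For some integer $j_0$, we get
\begin{equation}\label{eq:weak}
 \Big|\int g\,Y_{h_a}\xi\,dm\Big|\le C\eps^{1/2}\|\xi\|_{C^{j_0}},\qquad a=1,\dots,d_* .
\end{equation}

\emph{Step 2: reduction to one ball.} For open $O\subset\R^d$, let $\Omega(O)$ be the part of $\Omega$ above $q(O\cap U)$. Call $O$ \emph{controlled} if $\int_{\Omega(O)}g\,dm\le C\eps^\alpha$ for some $C,\alpha>0$ independent of $g$. The set $\{L<\ell\}$ is controlled. We claim that
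\begin{equation}\label{eq:claim}
 \text{if $L(x)+5\rho\bar K<c$ and $B(x,\rho)$ meets a controlled set, then $B(x,\rho)$ is controlled.}
\end{equation}
Every point of $\{L\le\ell_0\}$ is joined to a global minimizer by a path in $\{L<c\}$. Applying \eqref{eq:claim} along a finite chain of balls gives that point a controlled neighborhood. Compactness of $\{L\le\ell_0\}$ in $\R^d$ then proves the proposition. It remains to prove \eqref{eq:claim}.

\emph{Step 3: a flight.} Choose a nonempty controlled open set $O\subset B(x,\rho)\cap U$ and a nonzero $\psi\in C_c^\infty(q(O))$ with $\psi\ge0$. As $q$ is proper, $\psi$ is smooth on $\R^d$.

For $0<\delta\le1/2$, choose a smooth function $\zeta\ge0$ of $\|v\|$, compactly supported in $\|v\|<1$, with integral $1$ over $\R^{d_*}$. We can arrange that $\zeta\ge1/C$ for $\|v\|\le1-\delta$ and that $\|\zeta\|_{C^j}\le C_j\delta^{-j}$ for $j\ge0$. Put
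\[
 \psi_0(\theta,v)=\psi(\theta)\zeta(v),\qquad \psi_1=\psi_0\circ F_{4\rho},\qquad
 \bar\psi(\theta)=\int_{D_\theta}\psi_1(\theta,v)\,dv .
\]
Since $L$ is $\bar K$-Lipschitz, $\psi_0\circ F_t$ is supported in $\{L\le L(x)+5\rho\bar K\}$ for $0\le t\le4\rho$. Therefore
\begin{equation}\label{eq:fly}
 \int g\psi_1\,dm=\int g\psi_0\,dm-\int_0^{4\rho}\!\!\int(Xg)(\psi_0\circ F_t)\,dm\,dt\le C\eps^\alpha+C\eps^{1/2}.
\end{equation}
If $\theta\in B(x,\rho)\cap U$, then $O\subset B(\theta,2\rho)$. By \eqref{eq:vol},
\begin{equation}\label{eq:lower}
 \bar\psi(\theta)\ge\frac1C\int_{u\in D_\theta,\ \|u\|<2\rho}\psi(\theta+u)\,du\ge\frac1C\int_\M\psi\,d\vol>0 .
\end{equation}
This bound is uniform in $\delta$ and $\theta$, however close $\theta$ is to the complement of $U$.

\emph{Step 4: averaging the velocity.} Let $\chi=\chi_0(\phi/\delta)$, where $\chi_0:\R\to[0,1]$ is smooth, vanishes below $1/2$, and equals $1$ above $1$. For $u\in\R^{d_*}$, write $h_u=\sum_au_ah_a$. Define
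\begin{align*}
 I_{s,u}(\theta,v)&=\psi_1\big(\theta,v+(1-s)\nabla h_u(\theta)\big)\,\zeta\big(v-s\nabla h_u(\theta)\big),\\
 \xi_a&=\chi\sqrt\phi\int_0^1\!\int_{\R^{d_*}}u_a\,I_{s,u}\,du\,ds .
\end{align*}
If $I_{s,u}\ne0$, then $v$ is a convex combination of two points in the support of $\zeta$, and $\|\nabla h_u\|\le2$. On $\{L\le c,\ \phi\ge\delta/2\}$, the least eigenvalue of the Gram matrix is at least $\delta/C$. So only $\|u\|\le C\delta^{-1/2}$ contributes. Together with Lemma~\ref{lem:geom}(b), this shows that the $\xi_a$ are test functions. Differentiating under the integral gives $\|\xi_a\|_{C^{j_0}}\le C\delta^{-j_1}$ for some fixed $j_1\ge1$.

We have $\partial_sI_{s,u}=-\sum_au_aY_{h_a}I_{s,u}$. Also, $u\mapsto\nabla h_u(\theta)$ carries $\sqrt\phi\,du$ to Lebesgue measure on $D_\theta$. Hence, on $N$,
\[
 \sum_aY_{h_a}\xi_a=\chi\sqrt\phi\int(I_{0,u}-I_{1,u})\,du=\chi\,(\bar\psi\,\zeta-\psi_1).
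\]
By \eqref{eq:weak} and \eqref{eq:fly},
\[
 \int g\,\chi\,\bar\psi\,\zeta\,dm\le C\eps^\alpha+C\delta^{-j_1}\eps^{1/2}.
\]
The integrand is nonnegative. By \eqref{eq:lower}, it is at least $g/C$ on the part of $\Omega(B(x,\rho))$ where $\phi\ge\delta$ and $\|v\|\le1-\delta$. On the remaining part we use $g\le1$ and \eqref{eq:sub}. Thus
\[
 \int_{\Omega(B(x,\rho))}g\,dm\le C\big(\eps^\alpha+\delta^{-j_1}\eps^{1/2}+\delta^{\alpha_0}+\delta\big).
\]
Choose $\delta=\frac12\eps^{1/(4j_1)}$, or let $\delta\to0$ if $\eps=0$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Global convergence analysis}

One stage lowers the loss by almost $\gamma-H$, or brings it near its minimum, from all but an exponentially small volume of starting states. Let
\[
 S_\beta=\sum_{k\ge1}\lambda(1-\lambda)^{k-1}P^k,\qquad \lambda=e^{-\gamma\beta},
\]
be the kernel of a whole stage.

\begin{lemma}\label{lem:stage}
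Let $0<\ell\le\ell_0<\ell+\gamma-H$. There are $C,\alpha>0$ such that, for all $\beta\ge1$,
\[
 \int_{L\le\ell_0}S_\beta\one_{\{L\ge\ell\}}\,dm\le Ce^{-\alpha\beta}.
\]
\end{lemma}

\begin{proof}
Put $f=S_\beta\one_{\{L\ge\ell\}}$ and $g=Rf$. By convexity of $\D$ and telescoping,
\[
 \D(f)\le\lambda\sum_{k\ge1}\D(P^k\one_{\{L\ge\ell\}})\le\lambda\,\mu_\beta(L\ge\ell)\le Ce^{-\beta(\gamma+\ell)} .
\]
By invariance,
\[
 \int_{L<\ell/2}f\,dm\le e^{\beta\ell/2}\mu_\beta(f)=e^{\beta\ell/2}\mu_\beta(L\ge\ell)\le Ce^{-\beta\ell/2}.
\]
Choose $c$ with $\ell_0+H<c<\gamma+\ell$. By \eqref{eq:energy}, both $\En_c(g)$ and $\int_{L<c}|f-g|\,dm$ are exponentially small in $\beta$. Apply Proposition~\ref{prop:small} to $g$, with $\ell/2$ in place of $\ell$.
\end{proof}

To use a bound on volume, we need a bound on the density of the state. We obtain it by marking a small fraction of the runs as discarded. The marking uses auxiliary randomness and does not alter the runs.

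\begin{lemma}\label{lem:dom}
Suppose stage $J$ starts from a law $\nu$ with a density, and let $A,M>0$. Runs can be discarded at the beginnings of stages so that, for every $j\ge J$, the sub-probability law of the retained runs is at most
\[
 \sigma_j=Ae^{(\beta_j-\beta_J)M}\mu_{\beta_j}
\]
at the beginning and at the end of stage $j$. The probability of ever being discarded is at most $(\nu-A\mu_{\beta_J})_+(\Omega)+A\mu_{\beta_J}(L>M)$.
\end{lemma}

\begin{proof}
If the retained law on entering stage $j$ is $\nu_j$, retain each run with probability $\min(1,d\sigma_j/d\nu_j)$. The resulting law is at most $\sigma_j$, and invariance preserves this bound. The mass lost on entering stage $j+1$ is at most
\[
 (\sigma_j-\sigma_{j+1})_+(\Omega)=\sigma_j(L>M)-\sigma_{j+1}(L>M).
\]
These losses telescope.
\end{proof}

By Lemma~\ref{lem:warm}, we may apply this with $J=1$. Choosing first $A$ and then $M$ large makes the discarded probability as small as we wish. The retained law at the end of stage $j-1$ then has density at most $Ae^{M\beta_{j-1}}$ with respect to $m$. By \eqref{eq:sched}, this is $e^{o(\beta_j)}$. That is why the H\"older exponent in Proposition~\ref{prop:small} does not affect the critical constant.

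\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It suffices to fix $A$ and $M$ and prove the assertion for almost every run that is never discarded. By Lemma~\ref{lem:dom} and \eqref{eq:tail},
\[
 \P\big(L(\Theta_j)\ge M+1,\ \text{never discarded}\big)\le Ce^{-\beta_j}.
\]
By the Borel--Cantelli lemma, $\Lambda=\limsup_jL(\Theta_j)$ is finite for almost every such run.

For $0<\ell\le\ell_0<\ell+\gamma-H$, the density bound and Lemma~\ref{lem:stage} give
\[
 \P\big(L(\Theta_{j-1})\le\ell_0,\ L(\Theta_j)\ge\ell,\ \text{never discarded}\big)\le Ce^{M\beta_{j-1}-\alpha\beta_j}.
\]
This is summable. Almost surely, for all rational pairs $\ell,\ell_0$ as above, the event occurs for only finitely many $j$. If $0<\Lambda<\infty$, choose such a pair with $\ell<\Lambda<\ell_0$. The event would then occur infinitely often. Hence $\Lambda=0$.

For the second assertion, restrict the retained law at the end of stage $j-1$ to $\{L\le\ell/2\}$. This measure is at most $Ae^{M\beta_{j-1}+\beta_j\ell/2}\mu_{\beta_j}$. Condition on the length of stage $j$ and use invariance. The expected fraction of its iterations with $L\ge\ell$, counted on this event, is at most $Ce^{M\beta_{j-1}-\beta_j\ell/2}$. This is summable. Since $L(\Theta_{j-1})\le\ell/2$ eventually, the assertion follows.
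\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $x$ and $\eps>0$ such that $c=L^\sharp(x)>L(x)+\gamma+3\eps$. The component of $\{L<c\}$ containing $x$ has no global minimizer. In it, choose a nonempty open set $O\subset U$ on which $L\le L(x)+\eps$.

We first show that no point $y_0$ equivalent to a point $x_0\in O$ can be joined to a global minimizer within $\{L<c\}$. Otherwise there would be a finite sequence $y_0,y_1,\dots$ ending at a minimizer, with all its other points in $U$, such that $L(y_p)+\bar K\|y_{p+1}-y_p\|<c$. Lemma~\ref{lem:geom}(d) successively gives $x_{p+1}\sim y_{p+1}$ with $\|x_{p+1}-x_p\|\le\|y_{p+1}-y_p\|$. The resulting polygon joins $x_0$ to a global minimizer within $\{L<c\}$, a contradiction.

On a component of $\{L<c\}$ without a global minimizer, $L$ is bounded away from zero. It therefore suffices to show that, with positive probability, some stage starts in $\Omega(O)$ and no later flight reaches the level $c$.

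Apply Lemma~\ref{lem:dom} from stage $1$, with discarded probability at most $1/2$. Let $\nu$ be the retained law at the beginning of stage $J-1$, and let $P$ be the kernel of one iteration of that stage. By the proof of Theorem~\ref{thm:eq}, for some $k\ge1$,
\[
 \nu P^k(\Omega(O))\ge\frac{\mu_{\beta_{J-1}}(\Omega(O))}{4\mu_{\beta_{J-1}}(\Omega)}\ge e^{-C\beta_{J-1}} .
\]
Here and below, constants are independent of $J$. Let $\nu'$ be the normalized restriction of $\nu P^k$ to $\Omega(O)$. Its density with respect to $m$ is at most $e^{C\beta_{J-1}}$. Stage $J-1$ has length $k$ with positive probability, so the law at the beginning of stage $J$ dominates a positive multiple of $\nu'$. We may thus assume that stage $J$ starts from $\nu'$.

For large $J$, we have $\nu'\le A'\mu_{\beta_J}$ with $A'=e^{\beta_J(L(x)+2\eps)}$. Apply Lemma~\ref{lem:dom} anew, with $A'$ and $M'=L(x)+3\eps$. The discarded probability is at most $Ce^{-\eps\beta_J}$, and the retained law at the beginning of stage $j$ is at most $e^{\beta_jM'}\mu_{\beta_j}$.

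A flight from $\theta$ can reach level $c$ only if $\eta\tau\bar K\ge c-L(\theta)$. This has probability $e^{-2\beta(c-L(\theta))_+}$, and
\[
 \int e^{-2\beta(c-L)_+}\,d\mu_\beta\le\int e^{-\beta\max(L,c)}\,dm\le Ce^{-\beta c}.
\]
Use invariance and sum over the iterations of each stage. The probability of ever reaching level $c$ is at most
\[
 Ce^{-\eps\beta_J}+C\sum_{j\ge J}e^{\beta_j(M'+\gamma-c)} .
\]
Since $M'+\gamma<c$, this is less than $1$ for large $J$.
\end{proof}

\begin{remark}
Stage $j$ ends after roughly $e^{\gamma\beta_j}$ iterations. The schedule is thus a staircase version of the classical rule $\beta=(\log k)/\gamma$. The proof uses the separation \eqref{eq:sched}. It does not treat the continuously varying logarithmic schedule or the borderline case $\gamma=H$.
\end{remark}

\section{Examples}

We illustrate the theorems in the two application areas of \cite{AY}. In both, we add the confining term $\lambda\sqrt{1+\|\theta\|^2}$ with $\lambda>0$.

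\subsection{Robust regression}

For the Welsch loss, the terms are
\[
 l_i(\theta)=1-\exp\big(-(y_i-\langle x_i,\theta\rangle)^2/2\big)+\lambda\sqrt{1+\|\theta\|^2}.
\]
Assumption (A) holds for every data set, with $K_i=\|x_i\|+\lambda$. Here $H$ is finite, as one sees by joining each point radially to the origin. The critical cooling constant is $H$, however unequal the feature sizes $\|x_i\|$ are. All elements of $\F$ are functions of $\|\theta\|^2$ and the $\langle x_i,\theta\rangle$. Hence $d_*\le n+1$: the equilibrium lives on a space of dimension at most $n+1$, regardless of $d$.

\subsection{Computational chemistry}

Let $\theta=(z_1,\dots,z_p)$ list the positions of $p$ atoms in $\R^3$. Take one term for each pair, equal to a finite linear combination of Gaussians in $\|z_a-z_b\|$ plus the confining term. Again (A) holds and $H$ is finite. The total angular momentum is conserved, so the chain on the full state space is not ergodic. Nevertheless, from almost every initial configuration, the annealed method with $\gamma>H$ reaches the minimum energy. It evaluates one pair force and the confining force per iteration.

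\section{Conclusion}

The resampling and reweighting of An and Ying becomes faithful when it acts on a bounded momentum. Its cancellation of gradient norms makes the Gibbs measure exactly invariant. Analyticity ensures that the directions generated by the terms suffice to reach every value of the loss. For every finite sum satisfying (A), the sampled gradients therefore find the global minimum at the critical cooling constant of simulated annealing, without noise injected in any other direction.

\appendix

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

By compactness, there is $\eps\in(0,\rho)$ such that the unit vectors $u_i=\nabla l_i/\|\nabla l_i\|$ are defined and satisfy $\langle\theta-x,u_i\rangle\ge\eps$ on the shell $\rho-\eps\le\|\theta-x\|\le\rho$. A step of length $t\le\eps$ from the shell gives
\[
 \|\theta-tu_i-x\|^2\le\|\theta-x\|^2-2t\eps+t^2\le\rho^2 .
\]
A step of length at most $\eps$ from the rest of the ball cannot leave it either. \qed

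\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

(a) Let $x\sim x'$ in $U$. A frame at $x$ is also a frame at $x'$. Write $h_u=\sum_au_ah_a$. The disc $u\mapsto x'+\nabla h_u(x')$ is transversal to the fibers of the frame. So every point near $x'$ is equivalent to $x'+\nabla h_u(x')$ for some small $u$, and hence, by Lemma~\ref{lem:geom}(b), to $x+\nabla h_u(x)$. It follows that $q$ is an open map.

Since the classes are locally the fibers of a frame, frames give charts of $\M$. Every element of $\F$ is locally a smooth function of a frame, so the transition maps are smooth. The space $\M$ is Hausdorff because $\F$ separates its points, and second countable because $q$ is open. In these charts, $q$ is a submersion with $\ker dq=D_x^\perp$.

The vector $dq\,\nabla h(x)$ acts on $f\in\F$ as $\Gamma(h,f)(x)$. It therefore depends only on $q(x)$, as does $\|\nabla h(x)\|^2$. So the metric that makes $dq$ an isometry on $D_x$ is well defined. Its inverse matrix in a chart is $(\Gamma(h_a,h_b))$, which is smooth.

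If $q(x_k)\to q(y)$, then $L(x_k)$ is bounded, so a subsequence of $x_k$ converges in $\R^d$. Its limit is equivalent to $y$ and thus lies in $U$. Hence $q$ is proper.

(b) The map $u\mapsto q(x+u)$ is smooth on $\{u\in D_x:\|u\|<\rho,\ x+u\in U\}$. By (a), its Jacobian is at most $1$. By Lemma~\ref{lem:geom}(d), its image contains $q(B(x,\rho)\cap U)$. The area formula gives \eqref{eq:vol}.

(c) Kicks descend to translations of the tangent spaces, which preserve $m$.

Two states of $N$ have the same projection exactly when they have the form $(x,\nabla h(x))$ and $(y,\nabla h(y))$ with $x\sim y$ and $h\in\F$. By Lemma~\ref{lem:geom}(b), every $f\in\F$ then takes the same values along the two flights, and so has the same time derivatives. With Lemma~\ref{lem:geom}(c), this shows that $F_t$ descends to a smooth map on the open subset of $T\M$ where $\theta+tv\in U$. Its inverse is $F_{-t}$. In each tangent space, the complement of this subset lies in the zero set of a nonzero analytic function, so it is null.

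Identify $T\M$ with $T^*\M$ through the metric. By (a), the canonical one-form pulls back to $\langle v,d\theta\rangle$ on $N$. The flight changes this form by the exact form $t\,d(\|v\|^2/2)$. Since $N\to T\M$ is a surjective submersion, the reduced flight preserves the symplectic form. It therefore preserves the associated volume, which is $m$. \qed

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

Let $E_p:\R^{2np}\to\R^{2d}$ give the state after $p$ passes of \eqref{eq:warm}, as a function of the variables $w$ and $\tau$, which we now allow to take any real values. This map is analytic. When all variables vanish, the position is $\theta_0$. The Gram determinant of a frame at $\theta_0$, evaluated at any intermediate position, is thus a nonzero analytic function of the variables. So, on an open set of full measure, all intermediate positions lie in $U$. By Lemma~\ref{lem:geom}(c), all intermediate states then lie in $N$.

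The maximal rank of $E_p$ is nondecreasing in $p$ and lies between $0$ and $2d$. Hence it is the same for $E_p$ and $E_{p+1}$ for some $p\le2d$. By analyticity, $E_p$ attains its maximal rank on an open set of full measure.

At a point of that set, differentiate $E_{p+1}$ with the new variables equal to zero. Since the rank cannot increase, the vectors $X,Y_{l_1},\dots,Y_{l_n}$ lie in the range of $dE_p$. By the constant rank theorem, the local image of $E_p$ is a submanifold to which these fields are tangent. Their brackets are tangent to it as well. By \eqref{eq:bracket}, this includes $Y_h$ and $[Y_h,X]$ for all $h\in\F$, whose projections span the tangent space of $T\M$.

The projection of $E_p$ is therefore a submersion almost everywhere. The variables $w$ and $\tau$ have a joint density, so the projected state after $p$ passes has a density. For fixed values of the remaining variables, the remaining moves preserve $m$ by Lemma~\ref{lem:red}(c). Thus the projected state after $2d$ passes has a density too. \qed

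\end{document}
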